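# Limits of Supervised Weighting and Screening for the Wavelet-based LASSO in functional linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The wavelet-based LASSO can be refined by weighting its penalty and by screening coefficients, and either step may use the response. We ask how much this can reduce the worst-case in-sample prediction error, for Gaussian noise and a fixed wavelet basis. The penalty and the screening score of each coefficient may be arbitrary functions of the curves, of $m$ linear statistics of the response, and of that coefficient's estimate in an unstandardized pilot LASSO. An oracle tunes the method and chooses among $K$ such rules.

For curves of bounded total variance, and slopes in an $\ell_r$ ball with $0<r<1$ and a Sobolev ball of order $0\le q<1/r-1/2$, we prove a lower bound that depends on $m$ and $K$ only through $m(1+\log K)$. For fixed $m$ and $K$, the bound is attained by weights that ignore the response. If the number of coefficients is polynomial in the sample size $n$, it is polynomially slower than the rate of best subset selection. The same construction shows that the adaptive LASSO with a marginal, ridge or minimum-norm least squares pilot cannot beat the slow rate $n^{-1/2}$ on some normalized design, even at bounded sparsity. This extends a bound known for weights computed from the design alone.

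**Keywords:** functional data analysis, adaptive LASSO, screening strategies, stability selection, lower bounds, slow rate

## 1 Introduction

Consider the regression of a scalar response on a curve,

$$y_i=\alpha+\int_0^1X_i(t)\eta(t)\,dt+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with independent normal errors. Prediction in this model has been studied by Cai and Hall (2006) and Crambes, Kneip, and Sarda (2009), among others. When $\eta$ has a sparse wavelet expansion, one can apply the LASSO (Tibshirani, 1996) to the wavelet coefficients of the curves (Zhao, Ogden, and Reiss, 2012).

Zhao, Chen, and Ogden (2015) added penalty weights and a screening step to this method. They distinguished *unsupervised* rules, based on the variances or magnitudes of the coefficients, from *supervised* rules, based on correlations with the response or on stability selection. Their theory covers one unsupervised combination and involves the smallest eigenvalue of the Gram matrix. In their experiments, unsupervised screening did slightly better than supervised screening.

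In principle, supervised weights are far more powerful. If each penalty may be set to zero or infinity after seeing the response, one can reproduce best subset selection, which predicts well on every design. In practice, however, each weight uses little of the response: a marginal correlation (Huang, Ma, and Zhang, 2008), or one coordinate of a pilot estimate (Zou, 2006). We show that, without eigenvalue conditions, such weights have no better worst-case rate than unsupervised ones.

Existing lower bounds do not settle this. Candès and Plan (2009), Foygel and Srebro (2011), and Dalalyan, Hebiri, and Lederer (2017) gave correlated designs on which the ordinary LASSO predicts poorly, and Pathak and Ma (2024) proved a related result for estimation. The closest work is that of Zhang, Wainwright, and Jordan (2017). They proved the slow rate $n^{-1/2}$ for all convex coordinate-separable penalties, which may depend on the design but see the response only through a common tuning parameter. The lower bounds of Kelner et al. (2021) for the preconditioned LASSO likewise concern transformations chosen without the response. For the adaptive LASSO, van de Geer, Bühlmann, and Zhou (2011) give prediction guarantees under restricted eigenvalue conditions.

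First, we construct one design that defeats every rule in which each coefficient's convex penalty and screening score depend on a limited number of linear statistics of the response. The statistics may differ between coefficients and may be tailored to the design. The same design defeats unstandardized LASSO pilots and stability selection based on them. As in Zhang, Wainwright, and Jordan (2017), the signal is carried by nearly collinear pairs of columns. The new ingredient is a sparse nuisance signal in an overcomplete design, which hides these pairs from any small set of linear statistics chosen in advance. We then show that an accurate fit is possible only if its penalties have already found the pairs.

Second, we obtain the exact worst-case rate of such rules in model (1), for curves of bounded total variance and slopes in an $\ell_r$ ball with $r<1$ and a Sobolev ball of order $q<1/r-1/2$. For example, when $r=1/2$ and $q=1$, the rate is $n^{-10/13}$ and unsupervised weights attain it. It does not improve if each weight uses $n^{2/13}$ linear statistics, or if an oracle chooses among $\exp(n^{2/13})$ rules that use one statistic each. Best subset selection attains $n^{-4/5}$, up to a logarithm of the number of coefficients.

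Section 2 defines the procedures, Section 3 states the results, and Section 4 works out some exponents. Section 5 discusses their scope. All proofs are in the appendix.

## 2 Methods

### 2.1 Wavelets

Fix an orthonormal wavelet basis, ordered from coarse to fine, and suppose that the curves lie in the span of its first $N$ elements. Let $Z$ be the $n\times N$ matrix of centered wavelet coefficients of the curves, with columns $Z_h$, and let $\beta$ hold the coefficients of $\eta$. We treat $Z$ as fixed, take the mean response to be zero, and scale the noise variance to one. Then

$$y=Z\beta+\epsilon,\qquad\epsilon\sim N(0,I_n).\tag{2}$$

We write $\|\cdot\|$ for the Euclidean norm and measure the in-sample prediction error

$$\mathrm{Err}(\hat\beta)=n^{-1}\|Z(\hat\beta-\beta)\|^2.$$

### 2.2 Wavelet-based weighted penalties

Let $\mathcal P$ be the class of even, convex, lower semicontinuous functions $P:\mathbb R\to[0,\infty]$ with $P(0)=0$. We study estimators

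$$\hat\beta\in\arg\min_\theta\ \frac12\|y-Z\theta\|^2+\sum_{h=1}^NP_h(\theta_h),\qquad P_h\in\mathcal P.\tag{3}$$

The weighted LASSO has $P_h(\theta)=\lambda|\theta|/w_h$. Weighted ridge and elastic net penalties are also included, and standardizing the columns in (3) only changes the $P_h$. Screening out coefficient $h$ amounts to setting $P_h=\infty$ away from zero.

### 2.3 Screening strategies

A *pilot fit* is a LASSO solution on any subsample, with or without an intercept, whose penalty levels $\lambda_h\in(0,\infty]$ are a nonincreasing function of $\|Z_h\|$. Examples are the unweighted LASSO and the LASSO weighted by the full-sample variances. Pilot fits use the wavelet coefficients on their original scale.

A *scheme of order $m$* assigns three objects to each coefficient $h$:

- a matrix $A_h\in\mathbb R^{m\times n}$;
- a penalty $P_h(\,\cdot\,;A_hy,\tilde\beta_h)\in\mathcal P$;
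- a real screening score $u_h(A_hy,\tilde\beta_h)$.

Here $\tilde\beta$ is a pilot fit, and the dependence on $(A_hy,\tilde\beta_h)$ is any Borel function. All three objects may depend arbitrarily on the curves, including the mean curve removed by centering. There is no restriction on computation.

### 2.4 Algorithm

An *$(m,K)$-procedure* is specified by a list of $K$ schemes of order $m$. It produces its estimate by one of two routes.

**A.** Choose a scheme from the list, a pilot fit $\tilde\beta$, a number $\lambda>0$ and an integer $\ell$. Keep the $\ell$ coefficients with the highest scores, breaking ties by index. Solve (3) on them with penalties $\lambda P_h(\,\cdot\,;A_hy,\tilde\beta_h)$.

**B.** Choose finitely many pilot fits, and keep the coefficients that are nonzero in at least half of them. Solve (3) on them with *any* penalties from $\mathcal P$.

With $m=K=1$ and $A_h=Z_h^T$, Route A contains all four weights of Zhao, Chen, and Ogden (2015), combined with no screening or with screening by variance, magnitude or correlation (Fan and Lv, 2008). Taking $A_h$ to be row $h$ of a linear estimator gives the adaptive LASSO with a ridge, principal component or minimum-norm least squares pilot.

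Route B contains stability selection (Meinshausen and Bühlmann, 2010) in the form described by Zhao, Chen, and Ogden (2015), with one unweighted LASSO fit per subsample and any threshold of at least $1/2$. It also contains thresholding and refitting, and every multi-step adaptive LASSO that stays within the support of an initial pilot fit.

### 2.5 Tuning parameter selection

Every choice in Section 2.4, including the route, the scheme and the minimizer in (3), may be any measurable function of $y$ and of the *true* $\beta$. Our lower bounds therefore cover cross-validation. Further tuning parameters, such as a ridge parameter or an exponent on the weights, can be put on a grid of $K$ values. Throughout, we write

$$L=m(1+\log K).$$

## 3 Asymptotic properties

### 3.1 A design on which supervision does not help

**Theorem 1.** *There are absolute constants $C_0\ge512$ and $c_0>0$ with the following property. Let $m,K,s,d$ be positive integers with*

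$$s\ge C_0L,\qquad d\ge C_0s,\qquad n>d,\qquad N\ge512d,$$

*and let $\varsigma>0$. There is a centered design with $\|Z_h\|\le\varsigma$ for $h\le512d$ and $Z_h=0$ otherwise, on which the following holds. For every $(m,K)$-procedure there is a vector $\beta$, supported in $\{1,\dots,512d\}$, such that*

$$\|\beta\|_0\le3s,\qquad\|\beta\|\le\frac{C_0d}{\varsigma\sqrt s},\qquad\Pr\left\{\mathrm{Err}(\hat\beta)\ge\frac{c_0d}n\right\}\ge\frac45.$$

The design has rank at most $d$. Thus, up to a constant, none of these procedures improves on least squares, although $\beta$ is sparse. When $d/n$ is small, the curves can also be drawn independently from a Gaussian process; see the remark after the proof.

**Corollary 1.** *There are absolute constants $C,c>0$ such that the following holds whenever $CL/\sqrt n\le R\le\sqrt n$ and $N\ge R\sqrt n$. On some design with $\max_h\|Z_h\|\le\sqrt n$, every $(m,K)$-procedure satisfies*

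$$\sup_{\|\beta\|_0\le CL,\ \|\beta\|_1\le R}\mathbb E\,\mathrm{Err}(\hat\beta)\ge\frac{cR}{\sqrt n}.$$

For fixed $m$ and $K$ the sparsity is bounded, and best subset selection has risk $O(n^{-1}\log N)$. Corollary 1 extends the bound of Zhang, Wainwright, and Jordan (2017) for convex penalties to penalties and screening rules that depend on the response. It needs a larger constant sparsity than their value of two.

### 3.2 The lower bound for functional predictors

We make the following assumptions.

(a1) The curves have total sample variance at most one: $n^{-1}\sum_h\|Z_h\|^2\le1$.

(a2) $\sum_h|\beta_h|^r\le1$, where $0<r<1$.

(a3) $\sum_hh^{2q}\beta_h^2\le1$, where $0\le q<1/r-1/2$.

Assumptions (a2) and (a3) are uniform versions of the sparsity and Sobolev conditions of Zhao, Chen, and Ogden (2015). For $q>1/r-1/2$, (a3) would imply (a2) up to a constant. Define

$$a=\frac2r-1,\qquad b=1+2q\Big(1-\frac1a\Big),\qquad d_n(L)=\min\left\{n^{\frac1{2+b}},\ \Big(\frac n{L^{a-1}}\Big)^{1/3}\right\},$$

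and note that $1\le b<a$.

**Theorem 2.** *There are constants $c>0$ and $n_0$, depending only on $r$ and $q$, such that the following holds for $n\ge n_0$, $N\ge n^{1/3}$ and $L\le cn^{1/(2+a)}$. There is a design satisfying (a1) on which every $(m,K)$-procedure has*

$$\Pr\{\mathrm{Err}(\hat\beta)\ge c\,d_n(L)/n\}\ge4/5$$

*for some $\beta$ satisfying (a2) and (a3).*

### 3.3 Attainability

**Theorem 3.** *Assume (a1)–(a3). The following bounds hold with an absolute constant $C$.*

*(i) Let $L\le n^{1/(2+a)}$ be a positive integer and $d=\lceil d_n(L)\rceil$. In (3), leave unpenalized the first $d$ coefficients and the $L-1$ coefficients with the largest $|\beta_h|$. Use $P_h(\theta)=\sqrt{n/d}\,|\theta|$ for the others. Then*

$$\mathbb E\,\mathrm{Err}(\hat\beta)\le C\,d_n(L)/n.$$

*(ii) If $\log(eN)\le n$, best subset selection with a penalty equal to a suitable multiple of $\|\theta\|_0\log(eN)$ satisfies*

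$$\mathbb E\,\mathrm{Err}(\hat\beta)\le C\{\log(eN)/n\}^{\frac{1+a}{2+a}}.$$

For $L=1$, the estimator in (i) uses no oracle, and its weights ignore the response. For general $L$, it is a $(1,N^{L-1})$-procedure whose scheme is chosen by the oracle. Theorem 3 uses familiar tools and serves to show that Theorem 2 is sharp. In particular, the use of an unpenalized projection and a small tuning parameter follows van de Geer and Lederer (2013) and Dalalyan, Hebiri, and Lederer (2017).

Put $\kappa=2q/\{a(2+b)\}$. Then $\kappa<1/(2+a)$, and $d_n(L)=n^{1/(2+b)}$ exactly when $L\le n^\kappa$. Theorems 2 and 3 therefore give the following.

**Corollary 2.** *Suppose that $N\ge n^{1/3}$ and $L=O(n^\kappa)$. Under (a1)–(a3), the best worst-case risk of $(m,K)$-procedures is of exact order $n^{-(1+b)/(2+b)}$. It is attained by an unsupervised weighted LASSO without screening.*

Best subset selection is itself an $(n,1)$-procedure, with $A_h=I_n$ and penalties zero or infinity. By Theorem 3(ii), some restriction on $m$ is therefore necessary.

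## 4 Examples

Let $N\ge n^{1/3}$ be polynomial in $n$. Take $m=1$ and $\log K\asymp n^\gamma$ with $0<\gamma<1/(2+a)$. Apply Theorem 2, and Theorem 3(i) with $L=1+\lfloor\log K/\log N\rfloor$. The best worst-case risk with oracle tuning is then $n^{-e(\gamma)+o(1)}$, where

$$e(\gamma)=\max\left\{\frac{1+b}{2+b},\ \frac{2+(a-1)\gamma}3\right\}.$$

The exponent is constant for $\gamma\le\kappa$. It then rises linearly, and approaches the exponent of best subset selection as $\gamma\to1/(2+a)$. Any fixed improvement in the exponent thus requires $\log K$ to grow like a power of $n$.

Table 1: Prediction exponents under (a1)–(a3).

| $r$ | $q$ | Supervised or unsupervised, fixed $m$ and $K$ | No gain up to $L=n^\kappa$, where $\kappa=$ | Best subset selection |
|---|---|---|---|---|
| $1/2$ | $0$ | $2/3$ | $0$ | $4/5$ |
| $1/2$ | $1$ | $10/13$ | $2/13$ | $4/5$ |
| $1/4$ | $0$ | $2/3$ | $0$ | $8/9$ |
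| $1/4$ | $1$ | $26/33$ | $2/33$ | $8/9$ |

When $q=0$, the third column equals $2/3$ for every $r<1$. These procedures then gain nothing, in the worst case, from greater sparsity.

## 5 Discussion

Zhao, Chen, and Ogden (2015) observed that supervised screening did not outperform unsupervised screening, and that adding screening to weighting brought little further gain. Corollary 2 is a worst-case counterpart of both observations. Under (a1)–(a3), one unsupervised weight vector already attains the best rate available to the procedures of Section 2.4 with fixed $m$ and $K$.

Our design is singular and depends on $n$, and the constants are large. The results do not deny that supervision can help on a particular data set, and they make no claim of computational hardness.

Several procedures lie outside our class. These include changes of basis (and hence of the decomposition level), nonconvex or nonseparable penalties, and LASSO pilots that are standardized or weighted by magnitudes or correlations. Linear pilots are covered under any scaling. Finally, for $L>n^\kappa$ we have shown that the dependence on $K$ is sharp up to logarithms, but we do not know whether the dependence on $m$ is.

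## References

Birgé, L. and Massart, P. (2001). Gaussian model selection. *Journal of the European Mathematical Society* **3** 203-268.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Cai, T. T. and Hall, P. (2006). Prediction in functional linear regression. *Annals of Statistics* **34** 2159-2179.

Candès, E. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Annals of Statistics* **37** 2145-2177.

Candès, E., Romberg, J., and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics* **59** 1207-1223.

Crambes, C., Kneip, A., and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. *Annals of Statistics* **37** 35-72.

Dalalyan, A., Hebiri, M., and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23** 552-581.

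Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* **1** 317-366.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society Series B* **70** 849-911.

Foygel, R. and Srebro, N. (2011). Fast-rate and optimistic-rate error bounds for L1-regularized regression. arXiv:1108.0373.

Huang, J., Ma, S., and Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. *Statistica Sinica* **18** 1603-1618.

Kelner, J., Koehler, F., Meka, R., and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices* **2015** 12991-13008.

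Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *Journal of the Royal Statistical Society Series B* **72** 417-473.

Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* **62** 626-633.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society Series B* **58** 267-288.

van de Geer, S., Bühlmann, P., and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models. *Electronic Journal of Statistics* **5** 688-749.

van de Geer, S. and Lederer, J. (2013). The Lasso, correlated design, and improved oracle inequalities. *IMS Collections* **9** 303-316.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics* **11** 752-799.

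Zhao, Y., Chen, H., and Ogden, R. T. (2015). Wavelet-based weighted LASSO and screening approaches in functional linear regression. *Journal of Computational and Graphical Statistics* **24** 655-675.

Zhao, Y., Ogden, R. T., and Reiss, P. T. (2012). Wavelet-based LASSO in functional linear regression. *Journal of Computational and Graphical Statistics* **21** 600-617.

Zou, H. (2006). The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* **101** 1418-1429.

## Appendix A Proof of Theorems

We use symmetrization, contraction, bounded differences and Gaussian concentration as in Boucheron, Lugosi, and Massart (2013). Write $\chi(x)=\min(|x|,1)$ and $[k]=\{1,\dots,k\}$.

### Two preliminary lemmas

The first lemma is an instance of the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma 1.** *Let $\xi_1,\dots,\xi_s$ be i.i.d. in a Euclidean space $H$. Suppose that $\mathbb E\|\xi_1\|^2\le A\dim H$, and that $\mathbb E\chi(\langle\xi_1,u\rangle)\ge p>0$ for all unit $u\in H$. If $s\ge64A\dim H/p^2$, then with probability at least $1-e^{-p^2s/8}$,*

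$$\sum_i\chi(\langle\xi_i,u\rangle)\ge ps/2\quad\text{for all unit }u\in H.$$

*Proof.* Let $W=\sup_u\sum_i\{\mathbb E\chi(\langle\xi_i,u\rangle)-\chi(\langle\xi_i,u\rangle)\}$. With independent random signs $\sigma_i$, symmetrization and contraction give

$$\mathbb EW\le2\,\mathbb E\Big\|\sum_i\sigma_i\xi_i\Big\|\le2\sqrt{sA\dim H}\le ps/4.$$

Changing one $\xi_i$ changes $W$ by at most one. Hence $\Pr(W\ge ps/2)\le e^{-p^2s/8}$. $\square$

**Lemma 2.** *There is an absolute $c_1\in(0,1)$ such that, for all large $d$ and $k=256d$, some matrix $G=[U,V]$ with $U,V\in\mathbb R^{d\times k}$ satisfies:*

*(G1) $\|G\|_{\rm op}\le25$;*

*(G2) $0.9\|w\|\le\|Gw\|\le1.1\|w\|$ whenever $\|w\|_0\le c_1d$;*

*(G3) $k^{-1}\sum_j\chi(\sqrt d\langle U_j,u\rangle)\ge1/5$ for every unit $u\in\mathbb R^d$.*

*Moreover, $MG$ also satisfies (G1)–(G3) whenever $\|M-I\|_{\rm op}\le0.01$.*

*Proof.* Take independent $N(0,1/d)$ entries. A $d\times j$ submatrix has norm at most $1+\sqrt{j/d}+x$, and for $j\le d$ least singular value at least $1-\sqrt{j/d}-x$, except with probability $2e^{-dx^2/2}$ (Davidson and Szarek, 2001). This gives (G1) with constant $24$.

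There are at most $(512e/c_1)^{c_1d}$ supports of size $\lfloor c_1d\rfloor$. For small $c_1$, a union bound gives (G2) with constants $0.95$ and $1.05$. Lemma 1 with $A=1$ and $p=1/2$ gives (G3) with constant $1/4$.

Each of these events has probability tending to one. The slack in the constants covers multiplication by $M$. $\square$

For $F\subset[k]$, let $G_F$ and $w_F$ denote the $2|F|$ columns and coordinates that belong to the pairs $(U_j,V_j)$, $j\in F$. If $|F|\le c_1d/4$ and $d$ is large, then for an absolute $C_1$,

$$\|w\|\le C_1\big(\|Gw\|+\|w_{F^c}\|_1/\sqrt d\big)\quad\text{for all }w\in\mathbb R^{2k}.\tag{A.1}$$

This follows as in Candès, Romberg, and Tao (2006). Let $w'$ retain $w_F$ and the $\lceil c_1d/4\rceil$ other entries of largest magnitude, and let $w''=w-w'$. Then $\|w''\|\le2\|w_{F^c}\|_1/\sqrt{c_1d}$, while (G2) and (G1) give $0.9\|w'\|\le\|Gw\|+25\|w''\|$.

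### Proof of Theorem 1

Rescaling $Z$ and $\beta$ inversely preserves the class of procedures, so we may take $\varsigma=1.1$. Put $\tau=c_1/10^6$ and $\delta_0=\tau/2500$. A small absolute constant $\varepsilon\in(0,1)$ is fixed in Lemma 4. We then take $C_0\ge\max(10^6,\varepsilon^{-2})$ sufficiently large, so that in particular $s\le\varepsilon^2d$. Set

$$\delta=\delta_0\sqrt{s/d},\quad\nu=\sqrt{d/s},\quad T=\nu/\delta,\quad B=2500\,d/s,\quad t=\lceil100(1+\log K)\rceil.$$

Note that $s\ge9600mt$.

**The design.** Let $Q\in\mathbb R^{n\times d}$ have orthonormal columns that are orthogonal to the constant vector. For $j\in[k]$ put

$$Z_j=QU_j,\qquad Z_{k+j}=\tfrac12Q(U_j+\delta V_j),$$

and let all other columns be zero. We call $Z_j$ the *strong* column and $Z_{k+j}$ the *weak* column of pair $j$. By (G2), strong columns have norm in $[0.9,1.1]$ and weak columns have norm below $0.9$. We use the coordinates

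$$x_j=\beta_j+\beta_{k+j}/2,\qquad v_j=\delta\beta_{k+j}/2,$$

so that $Z\beta=Q(Ux+Vv)$. Define $\hat x$ and $\hat v$ from $\hat\beta$ in the same way.

**The prior.** Draw distinct indices $I_1,\dots,I_s,I'_1,\dots,I'_t$ uniformly from $[k]$, and let $S=\{I_1,\dots,I_s\}$. Independently, draw $J_1,\dots,J_s$ i.i.d. uniform on $[k]$, and $\zeta_1,\dots,\zeta_s$ i.i.d. standard normal. Set

$$v_j=\nu\,1\{j\in S\},\qquad x_j=B\sum_{i=1}^s\zeta_i\,1\{J_i=j\},$$

and $\beta_h=0$ for $h>2k$. Here $v$ is the signal and $x$ is the nuisance. The indices $I_i'$ serve as controls and do not affect the data.

Let $z=Q^T\epsilon$ and $F_0=S\cup\{J_1,\dots,J_s\}$. Let $\Omega$ be the event that all of the following hold:

1. $\|z\|\le2\sqrt d$.
2. At most $c_1d/16$ indices $j$ have $|\langle U_j,z\rangle|\le4\tau$.
3. $\|G_{F_0}^Tz\|^2\le250s$.
4. At most $s/400$ elements of $S$ occur among the $J_i$.
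5. $\|x\|^2\le50B^2s$.

The quantities in items 2–5 have expectations at most $4\tau k$, $4.84s$, $s^2/k$ and $B^2s$. By the inequalities of Chebyshev and Markov, each item fails with probability at most $0.02$. Hence $\Pr(\Omega)\ge0.9$. On $\Omega$ we have $\|\beta\|_0\le3s$ and

$$\|\beta\|\le\|x\|+3\|v\|/\delta\le C_0d/(\varsigma\sqrt s).$$

**Lemma 3.** *Every pilot fit is nonzero on at most $s/400$ weak columns.*

*Proof.* Let $\bar\lambda>0$ be the largest penalty level of a strong column. Every weak column has penalty level at least $\bar\lambda$, so we may assume that $\bar\lambda<\infty$.

Pad the subsample residual with zeros and multiply it by $Q^T$ to obtain $\tilde\rho$. The optimality conditions give $|\langle U_j,\tilde\rho\rangle|\le\bar\lambda$ for all $j$. By (G3), $\|\tilde\rho\|\le5\sqrt d\,\bar\lambda$.

If weak column $j$ is active, then $|\langle U_j+\delta V_j,\tilde\rho\rangle|\ge2\bar\lambda$, and so $\delta|\langle V_j,\tilde\rho\rangle|\ge\bar\lambda$. By (G1), the number of such $j$ is at most

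$$625\,\delta^2\|\tilde\rho\|^2/\bar\lambda^2\le15625\,\delta_0^2s\le s/400.\qquad\square$$

The next lemma shows that the penalties of an accurate fit identify $S$, however they were chosen.

**Lemma 4.** *On $\Omega$, let $\hat\beta$ solve (3) with any penalties in $\mathcal P$, and suppose that $\|Z(\hat\beta-\beta)\|\le\varepsilon\sqrt d$. Then:*

*(i) for all but $3s/400$ indices $j\in S$, we have $\hat\beta_{k+j}\ne0$ and $P_{k+j}(T)<\tau T/2$;*

*(ii) for all but $k/500$ indices $j\in[k]$, we have $P_{k+j}(T)>\tau T/2$.*

*Proof.* Put $w=(\hat x-x,\hat v-v)$ and $\rho=Q^T(y-Z\hat\beta)=z-Gw$. Then $\|Gw\|\le\varepsilon\sqrt d$ and $\|\rho\|\le3\sqrt d$. Write

$$f_j=\langle U_j,\rho\rangle,\qquad g_j=\langle V_j,\rho\rangle,\qquad f'_j=(f_j+\delta g_j)/2.$$

Optimality gives $f_j\in\partial P_j(\hat\beta_j)$ and $f'_j\in\partial P_{k+j}(\hat\beta_{k+j})$. Since the penalties are nonnegative and vanish at zero,

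$$\hat\beta_jf_j\ge0,\qquad\hat\beta_{k+j}f'_j\ge P_{k+j}(\hat\beta_{k+j})\ge0.\tag{A.2}$$

We first bound $\|w\|$. Let

$$D_1=\{j:\delta|g_j|\ge\tau\},\qquad F=F_0\cup D_1\cup\{j:|f_j|<3\tau\}.$$

By (G1), $|D_1|\le5625\,\delta^2d/\tau^2\le s/400$. If $|f_j|<3\tau$, then either $|\langle U_j,z\rangle|\le4\tau$ or $|\langle U_j,Gw\rangle|>\tau$. For small $\varepsilon$, therefore,

$$|F|\le2s+s/400+c_1d/16+625\,\varepsilon^2d/\tau^2\le c_1d/4.$$

For $j\notin F$ we have $|f_j|\ge3\tau$ and $|f'_j|>\tau$. By (A.2) and $\delta\le1$,

$$\hat x_jf_j+\hat v_jg_j=\hat\beta_jf_j+\hat\beta_{k+j}f'_j\ge\tau(|\hat\beta_j|+|\hat\beta_{k+j}|)\ge\tau(|\hat x_j|+|\hat v_j|).$$

The left side is nonnegative for every $j$, and $x_j=v_j=0$ outside $F_0$. Summing over $j\notin F_0$ gives

$$\tau\|w_{F^c}\|_1\le\langle\rho,Gw\rangle-\langle G_{F_0}^T\rho,w_{F_0}\rangle\le3\varepsilon d+41\varepsilon\sqrt d\,\|w\|,$$

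where we used $\|G_{F_0}^T\rho\|\le\sqrt{250s}+25\varepsilon\sqrt d\le41\varepsilon\sqrt d$. Substituting into (A.1),

$$\|w\|\le C_1\varepsilon\{(1+3/\tau)\sqrt d+41\|w\|/\tau\}.$$

We fix $\varepsilon$ so small that this implies $\|w\|\le\sqrt d/80$. The set

$$D_2=\{j:\max(|\hat x_j-x_j|,|\hat v_j-v_j|)\ge\nu/4\}$$

then has at most $16\|w\|^2/\nu^2\le s/400$ elements.

For (i), take $j\in S$ outside $D_1\cup D_2\cup\{J_1,\dots,J_s\}$. This excludes at most $3s/400$ indices. Then $\hat v_j>3\nu/4$ and $|\hat x_j|<\nu/4$, so

$$\hat\beta_{k+j}=2\hat v_j/\delta>T,\qquad\hat\beta_j=\hat x_j-\hat v_j/\delta<0.$$

By (A.2), $f_j\le0$, and hence $f'_j\le\delta g_j/2<\tau/2$. Convexity and (A.2) give

$$P_{k+j}(T)/T\le P_{k+j}(\hat\beta_{k+j})/\hat\beta_{k+j}\le f'_j<\tau/2.$$

For (ii), take $j\notin F\cup D_2$. This excludes at most $d/4+s/400\le k/500$ indices. Then $|\hat\beta_{k+j}|<T/2$ and $|f'_j|>\tau$. The subgradient inequality at the point $T\,\mathrm{sign}(f'_j)$, together with evenness, gives $P_{k+j}(T)\ge|f'_j|T/2>\tau T/2$. $\square$

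We now show that no scheme can distinguish the signal indices from the controls. Fix a scheme, and consider the $2t$ weak columns of the pairs $I_i,I_i'$, $i\le t$. Give each such column $h$ the score $u_h(A_hy,0)$ and the value $P_h(T;A_hy,0)$.

For each $\ell'\in\{0,\dots,2t\}$, form a *guess* as follows. Keep the values of the $\ell'$ columns with the highest scores, and replace the other values by $\infty$. In each unordered set $\{I_i,I_i'\}$, name as the signal the index whose weak column has the smaller value. Break all ties by index.

**Lemma 5.** *With probability at least $0.99$, each of the $K(2t+1)$ guesses makes more than $t/10$ errors.*

*Proof.* Fix a scheme. Condition on the unordered sets $\{I_i,I_i'\}$ for $i\le t$, on $I_{t+1},\dots,I_s$, and on $(I-QQ^T)\epsilon$. The vector $\omega=(1\{I_i<I_i'\})_{i\le t}$ is then uniform on $\{0,1\}^t$ and determines $v=v_\omega$.

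Let $H\subset\mathbb R^d$ be spanned by the rows of $A_hQ$ for the $2t$ weak columns, and let $\Pi$ be the projection on $H$. Then $\dim H\le2mt$, and the guesses are functions of

$$Y=\Pi Q^Ty=\Pi Vv_\omega+B\sum_{i=1}^s\zeta_i\,\Pi U_{J_i}+\Pi z.$$

Apply Lemma 1 to $\xi_i=\sqrt d\,\Pi U_{J_i}$. By (G1), $\mathbb E\|\xi_i\|^2\le(625/256)\dim H$, so we may take $A=3$. By (G3), we may take $p=1/5$. The size condition holds because $s\ge9600mt$. By Lemma 1 and the Cauchy–Schwarz inequality, except with probability $e^{-s/200}$,

$$\sum_i\langle\xi_i,u\rangle^2\ge s/100\quad\text{for all unit }u\in H.$$

Condition also on values of $J_1,\dots,J_s$ for which this holds. Given $\omega$, the law $\mu_\omega$ of $Y$ is Gaussian with mean $\Pi Vv_\omega$. Its covariance $\Gamma$ does not depend on $\omega$, and $\Gamma\succeq\{B^2s/(100d)\}I_H$. Fix a reference value $\omega_0$. The squared Mahalanobis distance between the means of $\mu_\omega$ and $\mu_{\omega_0}$ is at most

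$$\frac{100d}{B^2s}\cdot625\cdot2t\nu^2=0.02\,t.$$

Therefore $\int(d\mu_\omega/d\mu_{\omega_0})^2\,d\mu_{\omega_0}\le e^{0.02t}$.

Let $\mathcal E_\omega$ be the set of values of $Y$ for which one of the $2t+1$ guesses differs from $\omega$ in at most $t/10$ places. By Hoeffding's inequality, each value of $Y$ belongs to $\mathcal E_\omega$ for at most a fraction $(2t+1)e^{-0.32t}$ of the vectors $\omega$. By Cauchy–Schwarz and $t\ge100$,

$$2^{-t}\sum_\omega\mu_\omega(\mathcal E_\omega)\le\Big\{e^{0.02t}\,2^{-t}\sum_\omega\mu_{\omega_0}(\mathcal E_\omega)\Big\}^{1/2}\le\sqrt{2t+1}\,e^{-0.15t}\le e^{-0.1t}.$$

A union bound over the schemes bounds the failure probability by $K(e^{-0.1t}+e^{-s/200})\le2e^{-10}<0.01$. $\square$

**Completion of the proof.** Let $\mathcal A$ be the event that the procedure achieves $\|Z(\hat\beta-\beta)\|\le\varepsilon\sqrt d$.

By Lemma 3, Route B keeps at most $s/200$ weak columns. This contradicts Lemma 4(i), so on $\Omega\cap\mathcal A$ the procedure uses Route A.

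Condition on $S$, the $J_i$, the $\zeta_i$ and $\epsilon$, and suppose that $\Omega\cap\mathcal A$ occurs. All choices made by the procedure are now fixed. Each $I_i$ is uniform on $S$, and each $I_i'$ is uniform on $[k]\setminus S$.

Call $i\le t$ *clean* if $I_i$ satisfies Lemma 4(i), $I_i'$ satisfies Lemma 4(ii), and the chosen pilot fit vanishes on both of their weak columns. By Lemmas 3 and 4, the probability that $i$ is not clean is at most

$$\frac{3s/400+s/400}s+\frac{k/500+s/400}{k-s}\le0.02.$$

By Markov's inequality, with conditional probability at least $0.8$, at most $t/10$ indices are not clean.

Among the weak columns on which the pilot vanishes, those that survive screening form an initial segment in the order of $u_h(A_hy,0)$. Hence, for the chosen scheme and some $\ell'$, the values used in the guess equal $1/\lambda$ times the actual penalties at $T$, on all such columns among the $2t$. By Lemma 4, this guess is correct at every clean $i$. Lemma 5 now gives $0.8\Pr(\Omega\cap\mathcal A)\le0.01$, and so

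$$\Pr(\Omega\setminus\mathcal A)>0.88.$$

On $\Omega$, the vector $\beta$ satisfies the constraints of the theorem. Some such $\beta$ must therefore have $\Pr(\mathcal A^c\mid\beta)\ge0.88$. This proves the theorem with $c_0=\varepsilon^2$. $\square$

**Remark.** Replace $Q$ by $\Xi/\sqrt{n-1}$, where $\Xi$ is an $n\times d$ standard Gaussian matrix with its columns centered. This corresponds to i.i.d. Gaussian curves. The polar decomposition gives $\Xi/\sqrt{n-1}=QM$, and $\|M-I\|_{\rm op}\le0.01$ with probability at least $0.99$ when $d/n$ is below a small absolute constant. On this event the proof applies to $MG$, by Lemma 2. The prior does not depend on $M$, so the probability bound also holds jointly over the curves and the noise.

### Proof of Corollary 1

Take $\varsigma=\sqrt n$, $s=\lceil C_0L\rceil$ and $d=\lfloor R\sqrt n/(2C_0)\rfloor$. The conditions of Theorem 1 hold when $C$ is large, and $\|\beta\|_1\le\sqrt{3s}\,\|\beta\|\le R$. $\square$

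### Proof of Theorem 2

Write $d_*=d_n(L)$ and $s_*=\max(L,d_*^{2q/a})$. The definition of $d_*$ gives $L^{a-1}d_*^3\le n$ and $d_*^{2+b}\le n$. Since $2+b=3+2q(a-1)/a$, it follows that

$$s_*^{a-1}d_*^3\le n,\qquad d_*^{3+2q}\le s_*n.\tag{A.3}$$

Apply Theorem 1 with $s=\lceil C_0s_*\rceil$, $d=\lfloor c_2d_*\rfloor$ and $\varsigma^2=n/(512d)$, where $c_2\le1/512$ is chosen below. The design satisfies (a1), and $\|\beta\|^2\le512C_0^2d^3/(sn)$. By Hölder's inequality and (A.3),

$$\|\beta\|_r^2\le(3s)^a\|\beta\|^2\le C'c_2^3,\qquad\sum_hh^{2q}\beta_h^2\le(512d)^{2q}\|\beta\|^2\le C'c_2^3,$$

where $C'$ depends only on $r$ and $q$. Choose $c_2$ so that $C'c_2^3\le1$. Then (a2) and (a3) hold.

It remains to check the size conditions of Theorem 1. Since $L\le n^{1/(2+a)}$, we have $n^{1/(2+a)}\le d_*\le n^{1/3}$. Thus $512d\le N$, $d<n$ and $L\le cd_*$. Also $d_*^{2q/a}=o(d_*)$, because $2q<a$. Hence $d\ge C_0s$ when $c$ is small and $n$ is large. $\square$

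### Proof of Theorem 3

**(i)** Put $\lambda=\sqrt{n/d}$. Let $p(\theta)$ be the total penalty, and let $\beta'$ be the penalized part of $\beta$. By (a2), each entry of $\beta'$ is at most $L^{-1/r}$ in magnitude, so

$$\|\beta'\|_1\le L^{1-1/r}=L^{(1-a)/2}.$$

By Hölder's inequality and (a3),

$$\|\beta'\|_1\le\|\beta'\|_r^{1/a}\|\beta'\|^{1-1/a}\le d^{(1-b)/2}.$$

Since $d\ge d_n(L)$, one of these bounds is at most $(d^3/n)^{1/2}$. Hence $p(\beta)\le d$.

Let $\Pi$ be the projection on the span of the unpenalized columns. Its rank is at most $d+L\le2d$. Define

$$\mathcal C=\{u\in\mathbb R^n:\Pi u=0,\ |Z_h^Tu|\le\lambda\text{ for all }h\}.$$

Put $\Delta=Z(\hat\beta-\beta)$. Optimality gives $\langle\epsilon-\Delta,\Delta\rangle\ge p(\hat\beta)-p(\beta)$. Every $u\in\mathcal C$ satisfies $\langle u,\Delta\rangle\le p(\hat\beta)+p(\beta)$. Thus $\|\Delta\|^2\le\langle\epsilon-u,\Delta\rangle+2p(\beta)$, and minimizing over $u$ gives

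$$\|\Delta\|^2\le\|\Pi\epsilon\|^2+f(\epsilon)^2+4d,\qquad f(\epsilon)=\mathrm{dist}\{(I-\Pi)\epsilon,\mathcal C\}.\tag{A.4}$$

A standard normal variable $\zeta$ satisfies $\Pr(|\zeta|\le x)\ge e^{-20/x^2}$ for all $x>0$. This follows from Chebyshev's inequality for $x\ge2$, and from $\Pr(|\zeta|\le x)\ge x/10$ for $x\le2$.

Šidák's (1967) inequality states that a centered Gaussian vector $W$ satisfies $\Pr(|W_h|\le\lambda\text{ for all }h)\ge\prod_h\Pr(|W_h|\le\lambda)$. With (a1), it gives

$$\Pr\{f(\epsilon)=0\}\ge\exp\Big(-20\sum_h\|Z_h\|^2/\lambda^2\Big)\ge e^{-20d}.$$

The function $f$ is 1-Lipschitz, so $\Pr(f=0)\le e^{-(\mathbb Ef)^2/2}$ and $\mathrm{Var}(f)\le1$. Therefore $\mathbb Ef^2\le40d+1$. By (A.4), $\mathbb E\|\Delta\|^2\le47d$.

**(ii)** We use Theorem 2 of Birgé and Massart (2001). It shows that the minimizer of $\|y-Z\theta\|^2+C\|\theta\|_0\log(eN)$, for a suitable absolute $C$, satisfies

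$$\mathbb E\|Z(\hat\beta-\beta)\|^2\le C'\min_\theta\{\|Z(\theta-\beta)\|^2+(1+\|\theta\|_0)\log(eN)\}$$

with an absolute $C'$. For an integer $\ell\ge1$, retain the $\ell$ coefficients with the largest $|\beta_h|$ and the $\ell$ coefficients with the largest $\|Z_h\|$. The remainder $\beta'$ has $\|\beta'\|_1\le\ell^{1-1/r}$. By (a1), its columns satisfy $\|Z_h\|^2\le n/\ell$.

Following Maurey's sampling argument, approximate $Z\beta'$ by the average of $\ell$ independent vectors. Each equals $\|\beta'\|_1\,\mathrm{sign}(\beta'_h)Z_h$ with probability $|\beta'_h|/\|\beta'\|_1$. The mean squared error is at most $\|\beta'\|_1^2\,n/\ell^2\le n\ell^{-2/r}$.

Hence some $\theta$ with $\|\theta\|_0\le3\ell$ has $\|Z(\theta-\beta)\|^2\le n\ell^{-2/r}$. Taking $\ell=\lceil\{n/\log(eN)\}^{r/(2+r)}\rceil$ gives the stated bound, because $2/(2+r)=(1+a)/(2+a)$. $\square$
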